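# A short proof of the maxbias formula for regression estimators based on differences of residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Berrendero and Romo (1998) determined the maxbias curve of the regression estimators that minimize a monotone and $\eta$-monotone scale of the pairwise differences of residuals, when the errors and the projections of the carriers have symmetric, strictly unimodal densities. We give a short, self-contained proof of their theorem under its original hypotheses. The simplification comes from using outliers that lie on a prescribed hyperplane and have widely dispersed normal carriers. One bound on a density then excludes all coefficient vectors outside a small ball at once. Under the same hypotheses, the argument identifies the closure of the set of values taken by the estimator on a contamination neighborhood. We also show that one of the three original assumptions follows from the other two.

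AMS subject classification: 62F35.

KEY WORDS AND PHRASES: Robust regression, maxbias curve, pairwise differences, GS-estimators, unimodality.

## 1 Introduction

Suppose that the pairs $(y_i,\mathbf x_i)\in\mathbb R\times\mathbb R^p$ are drawn independently from the regression model

$$y_i=\boldsymbol\theta_0'\mathbf x_i+u_i, \tag{1}$$

where the error $u_i$ has distribution $F_0$, the carrier $\mathbf x_i$ has distribution $G_0$, and the two are independent. Call $H_0$ the resulting distribution of a pair, and write $r(\boldsymbol\theta)=y-\boldsymbol\theta'\mathbf x$ for the residual of $(y,\mathbf x)$ at $\boldsymbol\theta$. Outliers are modelled by fixing $0\le\epsilon<1$ and letting the data come from any member of

$$V_\epsilon=\{(1-\epsilon)H_0+\epsilon\tilde H:\ \tilde H\text{ a distribution on }\mathbb R^{p+1}\}.$$

Many estimators resist such contamination by making a robust scale of the residuals as small as possible. The S-estimators of Rousseeuw and Yohai (1984) are an example. Croux, Rousseeuw and Hössjer (1994) gained efficiency by applying the scale to the pairwise differences of the residuals, which led to the GS-estimators.

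The stability of an estimating functional $\mathbf T$ is described by its *maxbias curve*, a notion that goes back to Huber (1964). The bias is measured in the metric given by $E_{G_0}\mathbf x\mathbf x'$. For equivariant functionals one may take this matrix to be the identity and $\boldsymbol\theta_0=\mathbf 0$, as we do throughout. The curve is then

$$B_{\mathbf T}(\epsilon)=\sup_{H\in V_\epsilon}\|\mathbf T(H)\|. \tag{2}$$

Martin, Yohai and Zamar (1989) computed (2) for S-estimators, and Croux *et al.* (1994) did so for GS-estimators. Yohai and Zamar (1993) isolated the monotonicity properties of the scale that matter in such calculations. Building on these, Berrendero and Romo (1998) obtained one formula for a whole class of estimators based on differences, which includes generalized S-, R- and $\tau$-estimators. Berrendero and Zamar (2001) gave a companion formula for estimators based on the residuals themselves, allowing an intercept and non-elliptical carriers. It was applied to constrained M-estimators by Berrendero, Mendes and Tyler (2007).

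Our purpose is to simplify the proof of the formula of Berrendero and Romo. Their proof, the only one of this theorem known to us, uses three preliminary lemmas and a further lemma of Yohai and Zamar (1993). Its longest part is the lower bound for (2). There the outliers are sent to infinity along a segment, a convergent subsequence of the resulting estimates is extracted, and a contradiction is reached by comparing the limits of three sequences of scales.

We replace that part by a direct construction. Outliers of high leverage on a wrong hyperplane are the usual device in this literature (see Martin *et al.*, 1989). The change made here is to disperse their carriers in every direction. A single inequality, (10) below, then controls all the competing fits simultaneously and shows where the estimator lies. The only auxiliary result needed is a classical fact on convolutions, which we also prove.

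Section 2 describes the estimators. Section 3 states the theorem and explains the argument, and Section 4 gives two further consequences. All proofs are in the appendix.

## 2 Estimators based on differences of residuals

We identify a distribution with its distribution function. Let $F_{H,\boldsymbol\theta}$ be the distribution of the signed residual $r(\boldsymbol\theta)$ under $H$, so that $F_{H_0,\mathbf 0}=F_0$. For a distribution $F$ on the line, $F^*$ is the distribution of $|X-Y|$, where $X$ and $Y$ are independent draws from $F$. Given a scale functional $J$ on the distributions on $[0,\infty)$, put $J^*(F)=J(F^*)$.

The *generalized residual admissible estimators* of Berrendero and Romo (1998) are the functionals

$$\mathbf T(H)=\arg\min_{\boldsymbol\theta}J^*(F_{H,\boldsymbol\theta}) \tag{3}$$

for which $J$ meets the condition below. As in their paper, $\mathbf T$ is taken to be defined on all of $V_\epsilon$. When there are several minimizers, any one may be chosen.

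**Assumption 1**

*(a) $J(F)\ge J(G)$ whenever the distribution functions $F$ and $G$ on $[0,\infty)$ satisfy $F\le G$.*

*(b) ($\eta$-monotonicity.) Let $F_n$ and $G_n$ be distribution functions on $[0,\infty)$ with pointwise limits $F$ and $G$, which may have total mass less than one. Suppose that all these functions are continuous on $(0,\infty)$, that $G(\infty)\ge1-\eta$, and that $F(v)\le G(v)$ for all $v>0$. Then*

$$\lim_{n\to\infty}J(F_n)\ge\lim_{n\to\infty}J(G_n),$$

*with strict inequality if $F(v)<G(v)$ for all $v>0$.*

Part (b) is due to Yohai and Zamar (1993). From now on

$$\eta=\epsilon(2-\epsilon)=1-(1-\epsilon)^2,$$

which is the probability that a pair of observations contains an outlier.

## 3 A direct route to the maxbias curve

An even density is called *unimodal* if it is nonincreasing on $(0,\infty)$, and *strictly unimodal* if it is strictly decreasing there.

**Assumption 2** *The error $u$ and each projection $\boldsymbol\theta'\mathbf x$, $\boldsymbol\theta\ne\mathbf 0$, have even, strictly unimodal densities under the nominal model.*

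Let $\delta_0$ be the point mass at zero and $U_n$ the uniform distribution on $[n,2n]$. The formula compares the two quantities

$$\phi(\boldsymbol\theta)=J^*[(1-\epsilon)F_{H_0,\boldsymbol\theta}+\epsilon\delta_0],\qquad L=\lim_{n\to\infty}J^*[(1-\epsilon)F_0+\epsilon U_n]. \tag{4}$$

The first is the scale at $\boldsymbol\theta$ when every outlier is fitted exactly. The second is the scale at the true parameter when the outliers are far from the model and from each other.

**Assumption 3** *$J^*(F_{H,\mathbf 0})\le L$ for all $H\in V_\epsilon$.*

**Theorem 1 (Berrendero and Romo, 1998)** *Let $\mathbf T$ be given by (3). Suppose that Assumption 1 holds with $\eta=\epsilon(2-\epsilon)$, together with Assumptions 2 and 3. If $t^*\in[0,\infty)$ satisfies*

$$m(t^*)\equiv\inf_{\|\boldsymbol\theta\|=t^*}\phi(\boldsymbol\theta)=L, \tag{5}$$

*then $B_{\mathbf T}(\epsilon)=t^*$.*

The proof rests on three facts:

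1. The function $\phi$ is continuous and increases strictly along each ray from the origin.
2. The estimator never takes a value at which $\phi>L$.
3. The estimator comes arbitrarily close to every point at which $\phi<L$.

The first two are in substance those of the original proof, although we do not need the monotonicity of $m$. The saving lies in the third. Put the outliers on the hyperplane $y=\boldsymbol\theta'\mathbf x$ and give them spherical normal carriers with a large variance. At $\boldsymbol\theta$ their residuals vanish, so the scale is $\phi(\boldsymbol\theta)$. At any $\boldsymbol\beta$ outside a small ball around $\boldsymbol\theta$, their residuals have a uniformly small density. A pair containing an outlier then rarely has a small difference, and the scale is nearly $L$ or larger. Hence the minimizer is inside the ball.

## 4 Two further consequences

The three facts determine where the estimator can go, and not only how far.

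**Corollary 1** *Under Assumptions 1–3, with $\eta=\epsilon(2-\epsilon)$, the closure of $\{\mathbf T(H):H\in V_\epsilon\}$ is*

$$R=\{\boldsymbol\theta:\phi(\boldsymbol\theta)\le L\}.$$

*Moreover, (5) has a solution if and only if $B_{\mathbf T}(\epsilon)<\infty$.*

For instance, the maximum bias of a linear combination $\mathbf a'\mathbf T$ is $\sup_{\boldsymbol\theta\in R}|\mathbf a'\boldsymbol\theta|$.

Berrendero and Romo check Assumption 3 separately for each family of estimators, and for R-estimators they do so by an appeal to monotonicity. Such an argument works in general.

**Proposition 1** *Assumption 1, with $\eta=\epsilon(2-\epsilon)$, and Assumption 2 imply Assumption 3.*

Assumption 3 may therefore be deleted from Theorem 1 and Corollary 1. The proof of Theorem 1 does not use this remark.

## Appendix. Proofs

The following lemma is a strict form of the theorem of Wintner (1938) on symmetric unimodal distributions; see also Anderson (1955). We include the classical reflection argument.

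**Lemma 1** *Let $Z$ be a sum of finitely many independent random variables with even unimodal densities, at least one of them strictly unimodal. For each $v>0$, the function $s\mapsto P(|Z-s|\le v)$ is continuous, even, and strictly decreasing on $[0,\infty)$.*

**Proof:**

Continuity holds because $Z$ has no atoms. The function is obtained from the indicator of $[-v,v]$ by convolving with the densities in turn, and we keep a strictly unimodal one for last.

Let $f$ be one of the densities. Let $g\ge0$ be bounded, even and nonincreasing on $[0,\infty)$, with $0<\int g<\infty$. Then $f*g$ is bounded and even, and has the same integral as $g$. For $0<d\le c$,

$$(f*g)(c-d)-(f*g)(c+d)=\int_{-\infty}^{\infty}[f(z-d)-f(z+d)]\,g(z-c)\,dz.$$

The bracket is odd in $z$, so the right side equals

$$\int_0^\infty[f(z-d)-f(z+d)]\,[g(z-c)-g(z+c)]\,dz.$$

Both brackets are nonnegative almost everywhere, so $f*g$ is again nonincreasing on $[0,\infty)$. The second bracket has integral $\int_{-c}^c g>0$, and the first is positive almost everywhere if $f$ is strictly unimodal. The last convolution is therefore strictly decreasing. $\square$

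**Proof of Theorem 1**

Let $(u_1,\mathbf x_1)$ and $(u_2,\mathbf x_2)$ be independent draws from the nominal model. For $v>0$ put

$$g_v(s)=P(|u_1-s|\le v),\qquad h_v(s)=P(|u_1-u_2-s|\le v).$$

By Lemma 1, both functions are continuous, even and strictly decreasing in $|s|$.

*Step 1: the shape of $\phi$.* We have $\phi(\boldsymbol\theta)=J(K_{\boldsymbol\theta})$, where $K_{\boldsymbol\theta}=[(1-\epsilon)F_{H_0,\boldsymbol\theta}+\epsilon\delta_0]^*$. The only possible atom of $K_{\boldsymbol\theta}$ is the mass $\epsilon^2$ at zero. Conditioning on the carriers gives, for $v>0$,

$$K_{\boldsymbol\theta}(v)=(1-\epsilon)^2\,E\,h_v(\boldsymbol\theta'(\mathbf x_1-\mathbf x_2))+2\epsilon(1-\epsilon)\,E\,g_v(\boldsymbol\theta'\mathbf x_1)+\epsilon^2. \tag{6}$$

If $\boldsymbol\theta_n\to\boldsymbol\theta$, then $K_{\boldsymbol\theta_n}\to K_{\boldsymbol\theta}$ pointwise by dominated convergence. Assumption 1(b), applied in both orders to $K_{\boldsymbol\theta_n}$ and the constant sequence $K_{\boldsymbol\theta}$, shows that $\phi$ is continuous.

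If $\boldsymbol\theta\ne\mathbf 0$ and $0\le\lambda<1$, then $\boldsymbol\theta'(\mathbf x_1-\mathbf x_2)\ne0$ almost surely, so (6) gives $K_{\boldsymbol\theta}(v)<K_{\lambda\boldsymbol\theta}(v)$ for all $v>0$. By Assumption 1(b) for constant sequences,

$$\phi(\lambda\boldsymbol\theta)<\phi(\boldsymbol\theta)\qquad(\boldsymbol\theta\ne\mathbf 0,\ 0\le\lambda<1). \tag{7}$$

*Step 2: where the estimator cannot go.* Let $H\in V_\epsilon$, and split $F^*_{H,\boldsymbol\theta}(v)$ according to whether the pair contains zero, one or two outliers. The first case contributes the first term of (6), and the last contributes at most $\epsilon^2$. In the middle case, condition on the residual $s$ of the outlier. Lemma 1, with $Z=u_1-\boldsymbol\theta'\mathbf x_1$, gives

$$P(|Z-s|\le v)\le P(|Z|\le v)=E\,g_v(\boldsymbol\theta'\mathbf x_1).$$

Thus $F^*_{H,\boldsymbol\theta}\le K_{\boldsymbol\theta}$ for every $\boldsymbol\theta$. Assumption 1(a), definition (3) and Assumption 3 now yield

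$$\phi(\mathbf T(H))\le J^*(F_{H,\mathbf T(H)})\le J^*(F_{H,\mathbf 0})\le L. \tag{8}$$

*Step 3: where the estimator can go.* Define the continuous distribution functions

$$D_n(v)=(1-\eta)F_0^*(v)+\eta\min\{1,2v/n\},\qquad v\ge0. \tag{9}$$

If a distribution $W$ has a density bounded by $1/n$, then for every $\boldsymbol\beta\in\mathbb R^p$,

$$(1-\eta)F^*_{H_0,\boldsymbol\beta}\le[(1-\epsilon)F_{H_0,\boldsymbol\beta}+\epsilon W]^*\le D_n. \tag{10}$$

Indeed, with probability $1-\eta$ two draws from the mixture both come from $F_{H_0,\boldsymbol\beta}$, and

$$F^*_{H_0,\boldsymbol\beta}(v)=E\,h_v(\boldsymbol\beta'(\mathbf x_1-\mathbf x_2))\le h_v(0)=F_0^*(v).$$

Otherwise one draw comes from $W$, and it falls within distance $v$ of the other with probability at most $\min\{1,2v/n\}$.

Take $\boldsymbol\beta=\mathbf 0$ and $W=U_n$ in (10). The continuous distribution functions $[(1-\epsilon)F_0+\epsilon U_n]^*$ and $D_n$ then have the same limit $(1-\eta)F_0^*$, whose mass is $1-\eta$. By Assumption 1(b), $\lim_nJ(D_n)\ge L$.

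Now let $\phi(\boldsymbol\theta)<L$ and $\rho>0$, and fix $n$ with $J(D_n)>\phi(\boldsymbol\theta)$. Let $H=(1-\epsilon)H_0+\epsilon\tilde H$, where $\tilde H$ is the distribution of

$$(\boldsymbol\theta'\mathbf z,\ \mathbf z),\qquad \mathbf z\sim N(\mathbf 0,(n/\rho)^2I).$$

The residual of an outlier at $\boldsymbol\beta$ is $(\boldsymbol\theta-\boldsymbol\beta)'\mathbf z$. It vanishes when $\boldsymbol\beta=\boldsymbol\theta$. When $\|\boldsymbol\beta-\boldsymbol\theta\|\ge\rho$, it is normal with standard deviation at least $n$, so its density is bounded by $1/n$. For all such $\boldsymbol\beta$, (10) and Assumption 1(a) give

$$J^*(F_{H,\boldsymbol\beta})\ge J(D_n)>\phi(\boldsymbol\theta)=J^*(F_{H,\boldsymbol\theta}).$$

Hence $\|\mathbf T(H)-\boldsymbol\theta\|<\rho$. Since $\rho$ is arbitrary, $\boldsymbol\theta$ is a limit of values of $\mathbf T$ on $V_\epsilon$.

*Conclusion.* If $\|\boldsymbol\theta\|>t^*$, then (7) and (5) give $\phi(\boldsymbol\theta)>\phi(t^*\boldsymbol\theta/\|\boldsymbol\theta\|)\ge L$. By (8), $\boldsymbol\theta$ is not a value of $\mathbf T$ on $V_\epsilon$. Thus $B_{\mathbf T}(\epsilon)\le t^*$.

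For the reverse inequality we may assume $t^*>0$. Since $\phi$ is continuous, the infimum in (5) is attained at some $\boldsymbol\theta^*$. For $0\le\lambda<1$, (7) gives $\phi(\lambda\boldsymbol\theta^*)<L$, so Step 3 gives $B_{\mathbf T}(\epsilon)\ge\lambda t^*$. Let $\lambda\uparrow1$. $\square$

The remaining proofs concern only Section 4. They use Steps 1–3, none of which involves equation (5).

**Proof of Corollary 1**

The set $R$ is closed by Step 1, and it contains every value of $\mathbf T$ on $V_\epsilon$ by (8). If $R=\{\mathbf 0\}$, the first assertion follows. Otherwise, let $\boldsymbol\theta$ be any nonzero point of $R$. By (7) and Step 3, the points $\lambda\boldsymbol\theta$, $0\le\lambda<1$, are limits of values of $\mathbf T$. Hence so are $\mathbf 0$ and $\boldsymbol\theta$.

If (5) has a solution, then $B_{\mathbf T}(\epsilon)$ is finite by Theorem 1. Conversely, suppose $t=B_{\mathbf T}(\epsilon)<\infty$. Then $R$ is compact and its largest norm is $t$, so $m(t)\le L$. Every point of norm $t$ is a limit of points outside $R$, so $m(t)\ge L$ by the continuity of $\phi$. $\square$

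**Proof of Proposition 1**

For $H\in V_\epsilon$ we can write $F^*_{H,\mathbf 0}=(1-\eta)F_0^*+\eta C$, where $C$ is a distribution on $[0,\infty)$. Let $\tilde C$ be the convolution of $C$ with the uniform distribution on $[0,1]$, and put $G=(1-\eta)F_0^*+\eta\tilde C$. Then $G$ is a continuous distribution function, and

$$(1-\eta)F_0^*\le G\le F^*_{H,\mathbf 0}.$$

Assumption 1(a) gives $J^*(F_{H,\mathbf 0})\le J(G)$. By (10), which does not depend on Assumption 3, the functions $F_n=[(1-\epsilon)F_0+\epsilon U_n]^*$ converge to $(1-\eta)F_0^*$. Assumption 1(b), with $G_n=G$, gives $J(G)\le L$. $\square$
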